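# The All-but-One Adversary Is Not the Worst Case: Sharp Failure Probabilities for Posterior-to-Prior Ratio Bounds under the Gaussian Mechanism

Claude

*Autonomous unpublished manuscript*

***Abstract***

*Under bounded $(\varepsilon,\delta)$-probabilistic differential privacy, the bounds on the posterior-to-prior ratio of an inclusion belief can fail. The risk of failure is usually assessed for an adversary who knows all but one member of the dataset. We show that this can understate the risk, even for the unmodified Gaussian mechanism applied to a simple random sample. For all $\varepsilon>0$ and $\delta\in(0,1)$, we determine the supremum of the failure probability over all queries and populations, for adversaries with a uniform prior who know any part of the sample. It is strictly larger than $\delta$, at most $e\delta$, and asymptotic to $e\delta$ as $\delta\to0$ with $\varepsilon$ fixed. An adversary who knows no members approaches it on specially constructed nonlinear queries, for which every all-but-one adversary has failure probability at most $\delta$. We also locate the dimension at which the full loss appears. For violations of the upper ratio bound, with $\varepsilon$ fixed and $\delta\to0$, the factor $e$ is attainable if and only if the query dimension grows faster than $\log^2(1/\delta)$.*

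## 1 Introduction

One way to explain differential privacy (Dwork et al., 2006) is to state how far a release can move an adversary's belief that an individual is in the dataset. Kazan et al. (2025) give such posterior-to-prior bounds under unbounded probabilistic differential privacy, for an adversary who knows every other record. Sørensen et al. (2026) treat the bounded setting with all-but-one auxiliary information. For the Gaussian mechanism, they compute an upper limit on the probability that the bounds fail, and their simulations give failure rates far below it. They regard the all-but-one adversary as the worst case, so that the guarantees would extend to all adversaries.

Two ways of defeating such guarantees are known. The first is correlation in the prior, which can make the least informed adversary the most dangerous even under pure differential privacy (Yang et al., 2015; Chakrabarti et al., 2022). The second is post-processing, which does not preserve probabilistic differential privacy (Kifer and Lin, 2012; Meiser, 2018). Bun and Steinke (2016, Appendix A) merge the tails of a Gaussian output to obtain a counterexample for a related definition. Kifer et al. (2022) bound the tail of the privacy loss over all post-processings, obtaining a reparametrisation of the $f$-differential privacy of Dong et al. (2022). Saeidian (2026) studies a similar envelope for pointwise maximal leakage.

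Neither effect is present when a Gaussian release of a simple random sample is observed in full. The post-processing analysis still supplies an upper limit, but it gives no lower bound, because a Bayesian adversary does not discard information. The tail-merging examples also have discontinuous likelihood ratios, whereas every likelihood ratio of the Gaussian mechanism is real analytic.

We prove that this upper limit is nevertheless sharp (Theorem 2). Uncertainty about the other members of the sample can merge the tails on the adversary's behalf. On our queries, the limit of Sørensen et al. is at most $\delta$ for every dataset and every target, yet an uninformed adversary violates the bounds up to $e$ times more often than $\delta$. At $\varepsilon=1$ and $\delta=10^{-1.1}\approx0.079$, a setting from their simulations, the worst-case failure probability is about $0.19$. Their theorems on the all-but-one adversary are unaffected, but the failure limit does not extend to other adversaries.

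We then determine how large a query must be for this to happen. For the upper ratio bound, with $\varepsilon$ fixed and $\delta\to0$, the full factor $e$ is attainable in dimension $d$ exactly when $d/\log^2(1/\delta)\to\infty$ (Theorems 3 and 4). A population of size polylogarithmic in $1/\delta$ suffices, so the effect persists when $\delta$ is negligible relative to the inverse population size.

Section 2 fixes the setting, and Section 3 derives the upper limit. Section 4 converts pairs of Gaussian mixtures into queries. Section 5 proves sharpness, Section 6 establishes the dimension threshold, and Section 7 discusses consequences and limitations.

## 2 Notation and Preliminaries

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put $\bar\Phi=1-\Phi$. The standard Gaussian measure in any dimension is $\gamma$.

The data universe $\mathcal X$ consists of the $m$-element subsets of a population $\{1,\dots,n\}$. Two datasets are neighbours if they differ by one replacement. Given a query $f:\mathcal X\to\mathbb R^d$, the Gaussian mechanism releases a draw from $P_x=\mathcal N(f(x),I_d)$, with density $p_x$. Unit noise is no restriction, since $f$ can be rescaled.

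**Definition 1 (Probabilistic differential privacy).** For neighbours $x,x'$, the *bad region* is $S_{x,x'}=\{|\log(p_x/p_{x'})|>\varepsilon\}$. The mechanism satisfies bounded $(\varepsilon,\delta)$-probabilistic differential privacy if $P_x(S_{x,x'})\le\delta$ for all neighbours. We then call $f$ *admissible*.

Throughout, $\varepsilon>0$ and $\delta\in(0,1)$. If $\|f(x)-f(x')\|=\Delta>0$ and $G$ is standard normal, then
$$P_x(S_{x,x'})=\mathbb P\big(|G+\Delta/2|>\varepsilon/\Delta\big).\tag{1}$$
This increases continuously and strictly from $0$ to $1$ with $\Delta$. Let $\mu$ be the value of $\Delta$ at which it equals $\delta$. A query is admissible exactly when its $\ell_2$-sensitivity is at most $\mu$. Put
$$t=\varepsilon/\mu,\qquad s=t-\mu/2,\qquad \delta^+=\bar\Phi(s).$$
For $T\sim\mathcal N(\mu/2,1)$, we have $\delta=\mathbb P(|T|>t)$ and $\delta^+=\mathbb P(T>t)>\delta/2$. Thus $\delta^+$ is the part of $\delta$ due to the upper tail of the privacy loss. As $\delta\to0$ with $\varepsilon$ fixed, $\mu\to0$ and $s\sim t\sim\sqrt{2\log(1/\delta)}$.

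### The failure probability

An adversary has a prior for the random dataset $X$, an auxiliary event $\mathcal A$ concerning $X$, and a target $i$. Let $I_i=\{i\in X\}$, and assume $\pi=\mathbb P(I_i\mid\mathcal A)\in(0,1)$. Let $P$ and $Q$ be the laws of the release given $I_i\cap\mathcal A$ and $I_i^c\cap\mathcal A$, with densities $p$ and $q$. By Bayes' rule, the posterior-to-prior ratio is $\mathscr R=1/(\pi+(1-\pi)q/p)$. The bounds of Sørensen et al. (2026) are
$$\frac1{\pi+(1-\pi)e^{\varepsilon}}\le\mathscr R\le\frac1{\pi+(1-\pi)e^{-\varepsilon}}.\tag{2}$$

**Definition 2 (Failure probability).** When the target is included, the upper and lower bounds in (2) fail with probabilities
$$F^+=P(p>e^{\varepsilon}q),\qquad F^-=P(p<e^{-\varepsilon}q).$$
The *failure probability* is $F=F^++F^-$. We use the same notation for any pair of probability measures.

An *all-but-one* adversary knows $m-1$ members, so $P=P_x$ for a single dataset $x$, and $Q$ is a mixture over neighbours of $x$. Hence
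$$F\le P_x\Big(\bigcup_{x'\text{ a neighbour of }x}S_{x,x'}\Big).\tag{3}$$
The limit of Sørensen et al. restricts this union to the neighbours that omit the target. The *uninformed* adversary has the uniform prior on $\mathcal X$ and no auxiliary information.

**Definition 3 (Regular adversary).** An adversary is *regular* if the laws of $X$ given $I_i\cap\mathcal A$ and given $I_i^c\cap\mathcal A$ can be coupled so that the two datasets are always neighbours.

Couplings of this kind also underlie the Wasserstein mechanism of Song et al. (2017). Every all-but-one adversary is regular, whatever the prior. So is an adversary with a uniform prior who knows any sets of members and non-members: replace $i$ by a uniformly chosen non-member of unknown status. For a regular adversary, pure $\varepsilon$-differential privacy implies (2) without failure, by averaging over the coupling. Regularity therefore excludes the correlation effects mentioned in the introduction.

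## 3 An Upper Limit on the Failure Probability

The normal hazard rate $h=\phi/\bar\Phi$ is strictly increasing, tends to $0$ at $-\infty$, and satisfies $h(z)>z$. Consequently,
$$\Lambda_\mu(c)=\log\frac{\bar\Phi(c-\mu/2)}{\bar\Phi(c+\mu/2)}=\int_{c-\mu/2}^{c+\mu/2}h(z)\,dz$$
increases strictly from $0$ to $\infty$, and $\Lambda_\mu(t)>\varepsilon$. Let $c_*<t$ solve $\Lambda_\mu(c_*)=\varepsilon$. For $T\sim\mathcal N(\mu/2,1)$, define
$$\Psi^+=\mathbb P(T>c_*),\qquad \Psi=\mathbb P(|T|>c_*)=\min\{1,(1+e^{-\varepsilon})\Psi^+\}.$$

**Lemma 1.** *Consider an admissible query into $\mathbb R^d$ and a regular adversary. There are a random point $A\in\mathbb R^d$, a random unit vector $u\in\mathbb R^{d+1}$, and a standard normal $Z\in\mathbb R^{d+1}$ independent of $(A,u)$, with the following property. Let $\Pi$ delete the last coordinate, and put*
$$Y=A+\Pi Z,\qquad G=\langle Z,u\rangle,\qquad T=G+\mu/2.$$
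*Then $Y\sim P$, $T\sim\mathcal N(\mu/2,1)$, and*
$$q(Y)/p(Y)=\mathbb E[e^{-\mu T}\mid Y].\tag{4}$$

*Proof.* Let $A$ and $A'$ be the query values at the coupled datasets. Since $\|A-A'\|\le\mu$, there is a unit vector $u$ with $\mu\Pi u=A-A'$. Then $A+\Pi(Z-\mu u)\sim Q$. Given $(A,u)$, the law of $Z-\mu u$ has density $e^{-\mu\langle z,u\rangle-\mu^2/2}$ with respect to that of $Z$. Hence $Q(S)=\mathbb E[\mathbf 1_S(Y)e^{-\mu T}]$ for every Borel set $S$. ∎

The next theorem is a Neyman–Pearson argument. Its one-sided part is the probabilistically-bounded privacy curve of the Gaussian mechanism from Kifer et al. (2022), in our notation.

**Theorem 1.** *For every admissible query and regular adversary, $F^+\le\Psi^+$ and $F^-\le\bar\Phi(c_*+\mu/2)$. In particular, $F\le\Psi$.*

*Proof.* Since $\mathbb Ee^{-\mu T}=1$, equation (4) rules out $F^\pm=1$, and the case $F^\pm=0$ is trivial.

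Choose $c$ with $\mathbb P(T>c)=F^+$. Among events of this probability, $\{T>c\}$ minimises the conditional mean of $e^{-\mu T}$, and the minimum is $e^{-\Lambda_\mu(c)}$. By (4), the conditional mean on $\{p(Y)>e^\varepsilon q(Y)\}$ is at most $e^{-\varepsilon}$. Thus $c\ge c_*$.

Likewise, choose $c$ with $\mathbb P(T<-c)=F^-$. The event $\{T<-c\}$ maximises the conditional mean, with value $e^{\Lambda_\mu(c)}$. By (4), this is at least $e^\varepsilon$, so again $c\ge c_*$. ∎

**Lemma 2.** *We have $\delta^+<\Psi^+\le e\delta^+$ and $\delta<\Psi\le e\delta$. As $\delta\to0$ with $\varepsilon$ fixed,*
$$\bar\Phi(c_*\pm\mu/2)\big/\bar\Phi(t\pm\mu/2)\to e,$$
*and hence $\Psi^+/\delta^+\to e$ and $\Psi/\delta\to e$.*

*Proof.* The strict inequalities follow from $c_*<t$.

For the upper bounds, we use a variant of the inequality of Grünbaum (1960). Suppose that $W$ has a nondecreasing hazard rate, with value $\lambda>0$ at $t$, and that an event $E$ satisfies $\mathbb E[W\mid E]\ge t$. The survival function is log-concave, so $\mathbb P(W>z)\le\mathbb P(W>t)e^{-\lambda(z-t)}$ for all $z$. Therefore
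$$\frac{\mathbb P(E)}\lambda\le\mathbb E\big(W-t+\lambda^{-1}\big)_+=\int_{t-1/\lambda}^\infty\mathbb P(W>z)\,dz\le\frac{e\,\mathbb P(W>t)}\lambda.\tag{5}$$

First take $W=T$ and $E=\{T>c_*\}$. As $\mathbb E[e^{-\mu T}\mid E]=e^{-\mu t}$, Jensen's inequality gives $\mathbb E[T\mid E]\ge t$. Hence $\Psi^+\le e\delta^+$.

Next take $W=|T|$ and $E=\{W>c\}$, where $c=\max(c_*,0)$. Since $\mathbb E[\operatorname{sign}T\mid W]=\tanh(\mu W/2)$,
$$\mathbb E[\tanh(\mu W/2)\mid E]=\tanh(\Lambda_\mu(c)/2)\ge\tanh(\mu t/2).$$
Concavity gives $\mathbb E[W\mid E]\ge t$. The density of $W$ has logarithmic derivative $-z+(\mu/2)\tanh(\mu z/2)$, which is concave on $[0,\infty)$ and vanishes at $0$. The density is therefore nondecreasing up to its mode and log-concave beyond it. Its hazard rate is nondecreasing on both intervals, so (5) gives $\Psi\le e\delta$.

Finally, $\Lambda_\mu(c_*)/\mu=t\to\infty$ forces $c_*\to\infty$. The expansion $h(z)=z+z^{-1}+O(z^{-3})$ gives $t=c_*+c_*^{-1}+O(c_*^{-3})$, so $t(t-c_*)\to1$. The logarithm of each ratio in the statement is $\int_{c_*\pm\mu/2}^{t\pm\mu/2}h$, which tends to $1$. ∎

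## 4 Gaussian Mixtures as Outputs of the Gaussian Mechanism

Our examples are first built as pairs of mixtures and then converted into queries.

**Definition 4 (Design).** A *design* with gap $\mu'>0$ and radius $D\ge1$ is a family $(a_j,a_j')$, indexed by $j\in\{-1,1\}^k$, of pairs of points in $\mathbb R^d$ of norm at most $D$, such that $\|a_j-a_j'\|\le\mu'$. Its mixtures are
$$P_0=2^{-k}\sum_j\mathcal N(a_j,I_d),\qquad Q_0=2^{-k}\sum_j\mathcal N(a_j',I_d).$$

The query will select $j$ by majority votes among the other individuals. Near a tie, it is damped according to the distance to instability, a device familiar from Dwork and Lei (2009). An optional extra coordinate marks the damped cases.

**Lemma 3.** *Given a design, $H\ge0$, and $\kappa,\eta\in(0,1)$, there are a population of size $n=2m=O\big(k^3(D+H)^2/(\kappa\eta)^2\big)$, a target $i$, and a query $f:\mathcal X\to\mathbb R^{d+1}$ with the following properties.*

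1. *The sensitivity of $f$ is at most $\mu'+\kappa$.*
2. *For the uninformed adversary,*
$$P=P_0\otimes\alpha+\beta,\qquad Q=Q_0\otimes\alpha'+\beta'.$$
*Here $\alpha,\alpha'\ge(1-\eta)\mathcal N(0,1)$ are sub-probability measures, and $\beta,\beta'$ are nonnegative measures giving mass at most $\bar\Phi(H/2)$ to $\{y_{d+1}\le H/2\}$.*
3. *Suppose that $H=0$, $\mu'<\mu$, and $\kappa$ is small enough in terms of $\varepsilon,\delta,\mu'$ alone. Then the right-hand side of (3) is at most $\delta$ for every $x\in\mathcal X$.*

*Proof.* Put $w=2(D+H)/\kappa$, $g=\lceil(13kw/\eta)^2\rceil$ and $m=2kg$. Choose disjoint groups $U_l^+,U_l^-$, for $l=1,\dots,k$, each of size $g$ and not containing $i$. With $\operatorname{sign}0=1$, define
$$B_l(x)=|x\cap U_l^+|-|x\cap U_l^-|,\qquad J(x)=(\operatorname{sign}B_l(x))_{l\le k},\qquad\rho(x)=\frac{\min_l|B_l(x)|-2}{w}.$$
Let $\lambda(x)$ and $\zeta(x)$ be $\rho(x)$ and $2-\rho(x)$, respectively, clipped to $[0,1]$. Set
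$$f(x)=\begin{cases}\big(\lambda(x)a_{J(x)},\,H\zeta(x)\big),&i\in x,\\[2pt] \big(\lambda(x)a'_{J(x)},\,H\zeta(x)\big),&i\notin x.\end{cases}$$

*Part 1.* Between neighbours $x,x'$, each $B_l$ changes by at most $2$, so $\lambda$ and $\zeta$ change by at most $2/w$. If $J(x)\ne J(x')$, then $\lambda(x)=\lambda(x')=0$. We may therefore use the index $J=J(x)$ at both datasets, which gives
$$f(x)-f(x')=(\mathbf 1_{i\in x}-\mathbf 1_{i\in x'})\big(\lambda(x)(a_J-a_J'),0\big)+e_{x,x'}.\tag{6}$$
Here $e_{x,x'}=\big((\lambda(x)-\lambda(x'))a,\,H(\zeta(x)-\zeta(x'))\big)$ for some $a\in\{a_J,a'_J\}$. Its norm is at most $\kappa$.

*Part 2.* Condition on either $I_i$ or $I_i^c$. Exchanging $U_l^+$ and $U_l^-$ preserves the law of $X$ and negates $B_l$. Hence, on $\{\rho\ge1\}$, the index $J$ is uniform and independent of $\rho$, and $\lambda=1$. This event contributes the product term. On $\{\rho<1\}$ we have $\zeta=1$, which gives the claim about $\beta$ and $\beta'$.

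As $\zeta=0$ on $\{\rho\ge2\}$, it remains to show that $\mathbb P(\rho<2)\le\eta$. There are $\binom{2m-1}{m}\ge2^{2m-1}/(2\sqrt m)$ equally likely datasets. We use the standard bound $\binom rj\le2^r/\sqrt{r+1}$. Since $2g\le m$, at most $2^{2m-1-2g}/\sqrt m$ datasets have any prescribed intersection with $U_l^+\cup U_l^-$. Each intersection thus has probability at most $2\cdot4^{-g}$, and each value of $B_l$ has probability at most $\sqrt{2/g}$. Consequently,
$$\mathbb P(\rho<2)\le k(4w+5)\sqrt{2/g}\le13kw/\sqrt g\le\eta.$$

*Part 3.* Fix $x$. At the output $f(x)+Z$, we have $\log(p_x/p_{x'})=L(f(x)-f(x'))$, where $L(v)=\langle Z,v\rangle+\|v\|^2/2$. As $x'$ varies, the first term of (6) is either zero or one fixed vector $v$ of norm at most $\mu'$. All the $e_{x,x'}$ lie in one subspace of dimension at most two.

Except with probability $e^{-1/(2\kappa)}$, the projection of $Z$ on that subspace has norm at most $\kappa^{-1/2}$. In that case, adding $e_{x,x'}$ changes $L$ by at most $\kappa'=\sqrt\kappa+\kappa\mu+\kappa^2$, simultaneously for all $x'$. For $\kappa'<\varepsilon$, the monotonicity in (1) bounds the right-hand side of (3) by
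$$\mathbb P\big(|G+\mu'/2|>(\varepsilon-\kappa')/\mu'\big)+e^{-1/(2\kappa)}.$$
Since $\mu'<\mu$, the limit as $\kappa\to0$ is strictly below $\delta$. ∎

When $H=0$, the last coordinate of $f$ vanishes and we delete it. The laws $P,Q$ are then within $\eta$ of $P_0,Q_0$ in total variation. Such approximations preserve lower bounds on failure probabilities.

**Lemma 4.** *For each $\nu$, let $P_\nu,Q_\nu,P'_\nu,Q'_\nu$ be probability measures on a common space, with densities $p_\nu,q_\nu,p'_\nu,q'_\nu$. Suppose that the law of $q'_\nu/p'_\nu$ under $P'_\nu$ does not depend on $\nu$, and that $\|p_\nu-p'_\nu\|_1+\|q_\nu-q'_\nu\|_1\to0$. Then*
$$\liminf_\nu F^\pm(P_\nu,Q_\nu)\ge F^\pm(P_1',Q_1').$$

*Proof.* Omit $\nu$ and fix $\theta\in(0,1)$. On the set where $e^\varepsilon q'\le(1-\theta)p'$ but $p\le e^\varepsilon q$,
$$\theta p'\le p'-e^\varepsilon q'\le|p-p'|+e^\varepsilon|q-q'|.$$
This set has vanishing $P'$-measure, so $F^+(P,Q)\ge P'\big(e^\varepsilon q'\le(1-\theta)p'\big)-o(1)$. Now let $\theta\downarrow0$. For $F^-$, use the set where $e^{-\varepsilon}q'\ge(1+\theta)p'$ but $p\ge e^{-\varepsilon}q$. On it, $\theta p'\le|p-p'|+|q-q'|$. ∎

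### Example: A real-valued query

One dimension is enough to exceed $\delta$. Fix $\varepsilon$, let $\delta\to0$, and put $r=t+1/t$. The design $a_\pm=\pm(r-\mu/2)$, $a'_\pm=\pm(r+\mu/2)$ has
$$\log\frac{p_0(y)}{q_0(y)}=r\mu-\int_{r-\mu/2}^{r+\mu/2}y\tanh(ay)\,da.$$
At $y=z/t$, this equals $\varepsilon+(\mu/t)(1-z\tanh z+o(1))$, uniformly for bounded $z$. Let $z_0\approx1.19968$ solve $z\tanh z=1$. By symmetry of the two components,
$$\liminf\frac{F^+}{\delta^+}\ge\lim\int_{-z_0}^{z_0}\frac{\phi(s+(1-z)/t)}{t\,\bar\Phi(s)}\,dz=\frac{2\sinh z_0}{e}>1.11.$$
For small $\delta$, the log-likelihood ratio is below $-\varepsilon$ whenever $|y|>r+t+t^{-2}$. Hence $F^-\ge(1-o(1))(\delta-\delta^+)$. Reducing the gap slightly and applying Lemmas 3 and 4 gives admissible real-valued queries with $F>1.05\,\delta$ for all sufficiently small $\delta$.

## 5 The Exact Risk of Failing the Ratio Bounds

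To attain Theorem 1, a release must reveal that $T>c_*$ without revealing by how much, and likewise for $T<-c_*$. We place $T$ at an unknown position among many decoy coordinates. It stands out when it is moderate, but is indistinguishable from the decoys when it is extreme. The number of decoys is tuned to the detection boundary for a sparse Gaussian mean (see Ingster and Suslina, 2003).

**Theorem 2.** *Let $\varepsilon>0$, $\delta\in(0,1)$ and $\psi<\Psi$. There are a population and an admissible query such that*

1. *the uninformed adversary has $F>\psi$ for some target;*
2. *the right-hand side of (3) is at most $\delta$ for every dataset, so every all-but-one adversary has $F\le\delta$, for every prior and target.*

*Consequently, the supremum of $F$ over populations, admissible queries and regular adversaries equals $\Psi$.*

*Proof.* Choose $c>\max(c_*,0)$ with $\mathbb P(|G+\mu/2|>c)>\psi$. By continuity, there is $\mu'\in(0,\mu)$ such that
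$$\Lambda_{\mu'}(c)>\varepsilon,\qquad\mathbb P(|G+\mu'/2|>c)>\psi.\tag{7}$$
Keep these fixed and let $b\to\infty$. Put $R=c+b$ and $N=\lceil\sqrt b/\phi(b)\rceil$.

Consider a uniformly shuffled vector of $2N+1$ independent entries. Of these, $N$ have law $\mathcal N(R,1)$ and $N$ have law $\mathcal N(-R,1)$. The remaining entry $T$ has law $\mathcal N(\mu'/2,1)$ under the first hypothesis and $\mathcal N(-\mu'/2,1)$ under the second. Call the resulting laws $P_b$ and $Q_b$. We modify them in two steps.

First, if $T>c$, replace it by a fresh draw from $\mathcal N(R,1)$. Under either hypothesis, let $\ell$ be the density of $T$ given $T>c$, relative to $\mathcal N(R,1)$. For large $b$, it is decreasing on $(c,\infty)$, so $\ell\le C/\phi(b)$ with $C$ independent of $b$. Given $T>c$, the shuffle of $T$ with the $N$ upper decoys has density
$$\frac1{N+1}\sum_{j=0}^{N}\ell(y_j)$$
relative to $\mathcal N(R,1)^{\otimes(N+1)}$. This density has mean one and variance at most $C/(N\phi(b))\le C/\sqrt b$. The replacement therefore changes the law of the full shuffled vector by $o(1)$ in total variation. Symmetrically, if $T<-c$, replace it by a fresh draw from $\mathcal N(-R,1)$.

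Second, condition every draw from $\mathcal N(R,1)$ to exceed $c$, and every draw from $\mathcal N(-R,1)$ to lie below $-c$. The change in total variation is at most $(2N+1)\bar\Phi(b)=O(b^{-1/2})$.

Call the modified laws $P_b'$ and $Q_b'$, and let $\tilde T$ be $T$ clipped to $[-c,c]$. The modified vector is generated from $\tilde T$ by the same Markov kernel under both hypotheses. Conversely, $\tilde T$ is recovered by clipping the median of that vector. The two therefore have the same log-likelihood ratio, namely
$$\begin{cases}\Lambda_{\mu'}(c),&T>c,\\ \mu'T,&|T|<c,\\ -\Lambda_{\mu'}(c),&T<-c.\end{cases}$$
Its law does not depend on $b$, and (7) gives $F(P_b',Q_b')>\psi$.

It remains to produce a query. The laws $P_b$ and $Q_b$ are uniform mixtures, indexed by permutations, of unit Gaussians whose paired means are at distance $\mu'$. Assign $2^k$ labels to the permutations as evenly as possible. For large $k$, this gives a design whose mixtures are within $1/b$ of $P_b$ and $Q_b$ in total variation.

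Apply Lemma 3 with $H=0$, $\eta=1/b$, and a fixed $\kappa\le\mu-\mu'$ small enough for its third part. The query is admissible and satisfies claim 2. Its laws $P,Q$ are within $o(1)$ of $P_b',Q_b'$, so Lemma 4 gives claim 1 for large $b$. The last assertion follows from Theorem 1. ∎

Since $\Psi>\delta$, the uninformed adversary can have a larger failure probability than every all-but-one adversary, at every choice of $(\varepsilon,\delta)$. This is compatible with the fact that less information cannot improve a test. The uninformed adversary averages a few large privacy losses with a greater number just below $\varepsilon$, and the average lies just above $\varepsilon$.

## 6 The Role of the Dimension

The preceding construction uses a very large dimension. We now determine how much is needed for the upper bound in (2), which limits the growth of the inclusion belief. Throughout this section, $\varepsilon$ is fixed and $\delta\to0$ along an arbitrary sequence. Recall that $F^+\le e\delta^+$ and $s^4\sim4\log^2(1/\delta)$.

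### A construction above the threshold

We replace the decoy coordinates by random directions. The failure region then essentially fills a random polytope. Nazarov (2003) used polytopes of this type to show that the $O(d^{1/4})$ bound of Ball (1993) on the Gaussian surface area of convex sets is sharp.

**Theorem 3.** *Fix $\varepsilon>0$, let $\delta\to0$, and suppose that $d/\log^2(1/\delta)\to\infty$. There are admissible queries into $\mathbb R^d$, on populations of size $O(\log^{16}(1/\delta))$, for which the uninformed adversary has $F^+/\delta^+\to e$.*

*Proof.* Fix $\theta\in(0,1)$. Since $\int_{-\theta}^\infty ve^{-v}dv=(1-\theta)e^\theta>0$, every sufficiently large $K>0$ satisfies
$$I_1:=\int_{-\theta}^Kve^{-v}\,dv>0.$$
Fix such a $K$ and put $I_0=\int_{-\theta}^Ke^{-v}dv=e^\theta-e^{-K}$. We construct queries with $\liminf F^+/\delta^+\ge I_0$, and with a population bound independent of $\theta$ and $K$. A diagonal choice of $\theta\uparrow1$ and $K\to\infty$ then proves the theorem.

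*The design.* Put $d_0=d-1$ and $b=\min\{s^2,s^{1/2}d_0^{1/8}\}$, so that $s/b\to0$ and $b^4/d_0\to0$. Choose $N=2^k$ with $\sqrt{sb}\le N\phi(b)<2\sqrt{sb}$. Set
$$\mu'=\mu-s^{-4},\qquad s'=\frac{\varepsilon}{\mu'}-\frac{\mu'}2=s+O(s^{-2}),\qquad r=b+s'-\frac\theta s,\qquad\tau=\frac{\mu'}s\sim\frac\varepsilon{s^2}.$$
Let $v_1,\dots,v_N$ be independent uniform unit vectors in $\mathbb R^{d_0}$. Take $a_j=rv_j$ and $a_j'=(r+\mu')v_j$.

In this proof, mixture densities are taken relative to $\gamma$. Write
$$z_j=\langle y,v_j\rangle,\qquad\ell(z)=\phi(r-z)/\phi(z),\qquad V(z)=s(b-z)-\theta.$$
Then $r-z=s'+V(z)/s$, and therefore
$$p_0(y)=\frac1N\sum_j\ell(z_j),\qquad e^\varepsilon q_0(y)=\frac1N\sum_j\ell(z_j)e^{-\tau V(z_j)}.\tag{8}$$

*Concentration.* By Chebyshev's inequality, the shell $\big|\|y\|^2/d_0-1\big|\le b^{-1}d_0^{-1/4}$ has $\gamma$-measure tending to one. Fix $y$ in the shell; the following estimates are uniform in $y$. The $z_j$ are independent with density
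$$\phi_y(z)=\frac{C_{d_0}}{\|y\|}\Big(1-\frac{z^2}{\|y\|^2}\Big)_+^{(d_0-3)/2},\qquad C_{d_0}\sim\sqrt{\frac{d_0}{2\pi}}.$$
As $b^4/d_0\to0$, expanding the logarithm shows that $\phi_y/\phi\to1$ uniformly on $[-b,b]$. Also, $\phi_y$ is log-concave and $-(\log\phi_y)'(b)\sim b$. Hence
$$\mathbb P\big(\max_jz_j>b\big)\le(1+o(1))N\phi(b)/b=O(\sqrt{s/b})\to0.\tag{9}$$

Put $\chi_0(v)=1$ and $\chi_1(v)=(1-e^{s^{-3}-\tau v})/\tau$. Since $s^{-3}=o(\tau)$, we have $\chi_1(v)\to v$ uniformly on $[-\theta,K]$. For $l=0,1$, define
$$\Sigma_l=\frac1{N\delta^+}\sum_j\ell(z_j)\,\chi_l(V(z_j))\,\mathbf 1\{-\theta\le V(z_j)\le K\}.$$
Substituting $v=V(z)$ gives
$$\mathbb E\Sigma_l=\int_{-\theta}^K(1+o(1))\,\chi_l(v)\,\frac{\phi(s'+v/s)}{s\bar\Phi(s)}\,dv\to I_l.$$
On the range of summation, $\chi_l$ is bounded and $\ell(z_j)\le\ell(b)=O(s\delta^+/\phi(b))$. It follows that
$$\operatorname{Var}\Sigma_l=O\Big(\frac{s}{N\phi(b)}\Big)\mathbb E\Sigma_0\to0.$$

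Outside the event in (9), every omitted term has $V(z_j)>K$, where $\chi_0$ and $\chi_1$ are positive for small $\delta$. Equation (8) then gives $p_0\ge\delta^+\Sigma_0$ and $p_0-e^{\varepsilon+s^{-3}}q_0\ge\tau\delta^+\Sigma_1$. By Fubini's theorem, we can fix the $v_j$ so that
$$p_0\ge(I_0-o(1))\delta^+,\qquad e^\varepsilon q_0\le e^{-s^{-3}}p_0\tag{10}$$
on a set of $\gamma$-measure $1-o(1)$.

*The query.* Apply Lemma 3 with $H=4s$ and $\kappa=\eta=s^{-4}$. The query is admissible and has dimension $d$. As $k=O(s^4)$ and $D=O(s^2)$, the population size is $O(s^{32})=O(\log^{16}(1/\delta))$.

Identify $\alpha'$ and $\beta'$ with their densities relative to $\gamma$. The nonnegative function $\alpha'-(1-\eta)$ has mean at most $\eta$. The function $\beta'\mathbf 1\{y_d\le2s\}$ has mean at most $\bar\Phi(2s)=o(s^{-4}\delta^+)$. By Markov's inequality, $\alpha'\le1+s^{-7/2}$ and $\beta'\le s^{-4}\delta^+$ on a set of $\gamma$-measure $1-o(1)$. Where (10) also holds, and for small $\delta$,
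$$e^\varepsilon q\le\big(e^{-s^{-3}}(1+s^{-7/2})+O(s^{-4})\big)p_0<(1-\eta)p_0\le p.$$
Integrating $p$ over this set gives $F^+\ge(I_0-o(1))\delta^+$. ∎

Since $e\delta^+>(e/2)\delta$, these queries eventually violate the upper bound alone with probability greater than $\delta$. We have not optimised the exponent $16$.

### An obstruction below the threshold

Attaining the factor $e$ requires the release to conceal the value of $T$ within a window of width about $1/s$. We show that in dimension $O(s^4)$, the adversary could then recover this value by testing how the failure region responds to a little extra noise.

**Theorem 4.** *For every $\varepsilon>0$ and $C<\infty$, there are $\theta,\delta_0>0$ with the following property. If $\delta<\delta_0$ and $d\le C\log^2(1/\delta)$, then every admissible query into $\mathbb R^d$ and every regular adversary satisfy*
$$F^+\le(e-\theta)\delta^+\qquad\text{and}\qquad F\le(e-\theta)\delta.$$

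*Proof.* By Theorem 1 and Lemma 2, $F^-\le(e+o(1))(\delta-\delta^+)$. Since $\delta^+>\delta/2$, the second inequality follows from the first after decreasing $\theta$ and $\delta_0$.

Suppose that the first fails. Then there is a sequence with $\delta\to0$, $d=O(s^4)$ and $F^+/\delta^+\to e$. In the notation of Lemma 1, put
$$S=\{p>e^\varepsilon q\},\qquad V=s(T-t)=s(G-s),\qquad\mathbb M=\mathbb P/\delta^+.$$
Under the measure $\mathbb M$, the variable $V$ has density
$$\frac{\phi(s)}{s\bar\Phi(s)}\,e^{-v-v^2/(2s^2)}.\tag{11}$$
This converges to $e^{-v}$ and is at most $2e^{-v}$ for large $s$. By (4) and Jensen's inequality, $\mathbb E[V\mid Y]\ge0$ on $\{Y\in S\}$. Thus
$$\int_{\{Y\in S'\}}V\,d\mathbb M\ge0\qquad\text{for every Borel set }S'\subseteq S.\tag{12}$$

*Step 1: the failure event is nearly $\{V>-1\}$.* Let $E$ be the event that $\mathbf 1_S(Y)\ne\mathbf 1\{V>-1\}$. By (12),
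$$\mathbb M(Y\in S)\le\int_{\{Y\in S\}}(V+1)\,d\mathbb M=\int(V+1)_+\,d\mathbb M-\int_E|V+1|\,d\mathbb M.$$
The left-hand side tends to $e$ by assumption. By (11), so does $\int(V+1)_+d\mathbb M$. Hence $\int_E|V+1|\,d\mathbb M\to0$. As the densities (11) are uniformly bounded near $-1$, it follows that $\mathbb M(E)\to0$.

*Step 2: this survives extra noise.* Let $Z'$ be an independent copy of $Z$. Define $\tilde Y,\tilde V,\tilde E$ by using $Z+Z'/s$ in place of $Z$. Then $\tilde V=V+\xi$, where $\xi=\langle Z',u\rangle$ is standard normal and independent of $(A,u,Z)$.

Let $r_j$ be the density of $\mathcal N(0,(1+s^{-2})I_j)$ relative to $\mathcal N(0,I_j)$. Direct calculation gives
$$r_1(z)\le e^{z^2/(2s^2)},\qquad\int r_d^2\,d\gamma=(1-s^{-4})^{-d/2}=O(1).$$
This is the only use of the assumption $d=O(s^4)$.

Let $Z^\perp$ be the component of $Z$ orthogonal to $u$. The law of $(A,u,Z+Z'/s)$ has density $r_1(G)r_d(Z^\perp)$ relative to that of $(A,u,Z)$, and $r_d(Z^\perp)$ is independent of $V$. Fix $K>1$. For large $s$, we have $r_1(G)\le e^2$ on $\{|V|\le K\}$. The Cauchy–Schwarz inequality gives
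$$\mathbb M\big(\tilde E,\ |\tilde V|\le K\big)\le e^2\Big(\mathbb M(E)\,\mathbb M(|V|\le K)\int r_d^2\,d\gamma\Big)^{1/2}\to0.$$
Moreover, $\mathbb M(|V|\le1,|\tilde V|>K)\le\mathbb M(|V|\le1)\,\mathbb P(|\xi|>K-1)$. Since $K$ is arbitrary,
$$\mathbb M\big(\tilde E,\ |V|\le1\big)\to0.\tag{13}$$

*Step 3: the release reveals $V$.* Define a function of the output alone by
$$\omega(y)=\mathbb P(y+\Pi Z'/s\in S).$$
Given $(A,u,Z)$, the events $\{\tilde Y\in S\}$ and $\{\tilde V>-1\}$ have probabilities $\omega(Y)$ and $\Phi(V+1)$. Thus (13) implies
$$\int_{\{|V|\le1\}}\big|\omega(Y)-\Phi(V+1)\big|\,d\mathbb M\to0.\tag{14}$$

Take $S'=S\cap\{\omega<\Phi(1)\}$. Within $\{|V|\le1\}$, the events $\{Y\in S'\}$ and $\{-1<V<0\}$ differ by a set of vanishing $\mathbb M$-measure. This follows from Step 1, equation (14), and the boundedness of (11) near zero. The region $V<-1$ contributes nonpositively to the integral of $V$, so
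$$\limsup\int_{\{Y\in S'\}}V\,d\mathbb M\le\int_{-1}^0ve^{-v}\,dv+\int_1^\infty ve^{-v}\,dv=-1+\frac2e<0.$$
This contradicts (12). ∎

**Corollary 1.** *Let $F_d^+$ be the supremum of $F^+$ over populations, admissible queries into $\mathbb R^d$, and regular adversaries. For fixed $\varepsilon>0$, along any sequence of pairs $(\delta,d)$ with $\delta\to0$,*
$$F_d^+/\delta^+\to e\quad\Longleftrightarrow\quad d/\log^2(1/\delta)\to\infty.$$

*Proof.* Theorem 1 and Lemma 2 give $F_d^+\le e\delta^+$, so Theorem 3 proves sufficiency. If $d/\log^2(1/\delta)$ does not tend to infinity, apply Theorem 4 along a subsequence on which it is bounded. ∎

## 7 Conclusion

For the Gaussian mechanism under bounded probabilistic differential privacy, the worst-case failure probability of the ratio bounds over all queries and regular adversaries is exactly $\Psi$. It is approached under simple random sampling, without auxiliary information or post-processing. An analysis confined to all-but-one adversaries can therefore understate it.

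The correction is inexpensive. A noise level guarantees failure probability at most $\delta_1$, for all queries of a given sensitivity and all regular adversaries, if and only if the corresponding $\Psi$ is at most $\delta_1$. Calibrating to $\delta=\delta_1/e$ always suffices, and no smaller universal constant can replace $e$.

The results have three limitations. First, the extremal queries are nonlinear and built for the purpose, and we make no claim that sums or means attain the same failure probability. Second, the dimension threshold is complete only for the upper ratio bound. For two-sided failure, Theorem 4 gives the same necessary condition, but our construction uses a much larger dimension. Third, the best constant for $F^+/\delta^+$ in dimension $O(\log^2(1/\delta))$ remains open. For fixed $\varepsilon$ and $\delta\to0$, we have shown that it exceeds $1.11$ and is strictly less than $e$.
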